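\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A Multiplicative Ergodic Theorem and Exact Stability Criteria for Discrete-Time Singular Stochastic Markov Jump Systems of Arbitrary Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\em Abstract-} This paper studies the Lyapunov spectrum of square discrete-time singular systems driven by an irreducible finite Markov chain and by i.i.d.\ multiplicative noise of finite variance. Solutions are understood pathwise and may anticipate the modes and the noise. No bound on the index and no rank condition on the noise matrices are imposed. The role of $\det(sE-A)$ is played by the top Lyapunov exponents of ordinary products of bordered compound matrices. In a regular system, all responses to bounded inputs grow at most exponentially if and only if the first nonvanishing product has a finite exponent. A multiplicative ergodic theorem then holds, and the spectrum consists of the successive differences of the exponents. Finiteness follows from regularity if the data are algebraic and the noise has a bounded density or finitely many algebraic values. In that case almost sure exponential stability is equivalent to exponential stability of some moment. With real data, a regular system can have a solution without a Lyapunov exponent. For regular systems with finite-valued noise, mean square stability is characterized by a moment condition and one linear matrix inequality whose coefficients are infinite series. No finite family of such inequalities with semialgebraic coefficients is exact, even in dimension three.

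{\em Index Terms-} Singular stochastic systems; Lyapunov spectrum; regularity; almost sure stability; compound matrices.

\section{Introduction}

Singular systems describe dynamics subject to algebraic constraints, such as circuits and multisector economies \cite{dai,lue,lea}. Their deterministic theory rests on one polynomial. The equation $Ex(k+1)=Ax(k)$ is regular when $\det(sE-A)$ is not identically zero. The degree of this polynomial is then the dimension of the solution space, and its roots give all growth rates. These facts hold for every index, whether or not the system is causal.

When the model undergoes abrupt changes and its coefficients are perturbed by noise, it becomes
\begin{equation}\label{hom}
Ex(k+1)=A(r_k)x(k)+C(r_k)x(k)w(k),
\end{equation}
where $r_k$ is a Markov chain. Following work on continuous time \cite{hm,zzs}, Zhao and Zhang \cite{zz} asked when (\ref{hom}) and its It\^o counterpart have unique solutions, and how admissibility should be defined and tested. They obtained sufficient linear matrix inequality (LMI) conditions under the assumption $\operatorname{rank}[E,C(i)]=\operatorname{rank}E$. Their LMIs force each mode to have index one.

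Further progress has been made in several directions. For adapted solutions of constant-coefficient It\^o systems, well-posedness was characterized in \cite{lnw} under strong regularity and in \cite{lww} without it. For (\ref{hom}) without noise, unique solvability was derived from a mode-to-mode regularity condition in \cite{cf1}, and a top Lyapunov exponent gave a sufficient test for almost sure stability in \cite{cf2}. Lyapunov spectra of random singular equations were studied for index one in \cite{ddv,ct}. To our knowledge, two questions have remained open for general index. Do the solutions of (\ref{hom}) have Lyapunov exponents? What replaces $\det(sE-A)$? The difficulty is that the set of consistent states can depend on an unbounded stretch of the future. Eliminating the constraints then requires inverting random matrices of unbounded size, and the integrability needed in Oseledets' theorem \cite{ose} may be lost.

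In this paper, both questions are answered for pathwise solutions, an irreducible finite chain and i.i.d.\ noise of finite variance. We form ordinary products of matrices of minors, one for each order $j=0,\dots,\operatorname{rank}E$, with top Lyapunov exponents $\gamma_j$. The system is regular exactly when one of these products almost surely never vanishes. Let $c$ be the least such order. Theorems 1 and 2 show that all responses to bounded inputs grow at most exponentially if and only if $\gamma_c>-\infty$, and that the Lyapunov spectrum is then
\[
\gamma_{c+1}-\gamma_c\ \ge\ \gamma_{c+2}-\gamma_{c+1}\ \ge\ \cdots .
\]
The finiteness of $\gamma_c$ is partly an arithmetic matter. It holds for regular systems with algebraic data, provided the noise has a bounded density or finitely many algebraic values (Theorem 3). It fails for a residual set of parameters in a three-dimensional family of regular systems. We also characterize stability of small moments under the hypotheses of Theorem 3, and mean square stability of regular systems with finite-valued noise. Examples show that the latter has no exact semialgebraic test and that regularity is undecidable.

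Notations: $\|\cdot\|$: the Euclidean or operator norm; $\wedge^jX$: the matrix of $j\times j$ minors of $X$; $\otimes$: the Kronecker product; $\PP$, $\EE$: probability and expectation; a.s.: almost surely; $\chi(x)=\limsup_{k\to\infty}k^{-1}\log\|x(k)\|$; $X(k,m)=X_{m-1}\cdots X_k$ for a matrix sequence $X_k$. Empty products are identities and empty determinants equal one.

\section{Preliminaries}

Consider the forced system
\begin{equation}\label{sys}
Ex(k+1)=A_kx(k)+f(k),\qquad A_k=A(r_k)+C(r_k)w(k),\qquad k\ge0,
\end{equation}
with real $n\times n$ coefficients. After a constant change of coordinates and equations,
\[
E=\diag(I_p,0_q),\qquad x=(y,z)\in R^p\times R^q .
\]
The chain $r_k$ is irreducible on $\{1,\dots,N\}$. The variables $w(k)$ are i.i.d., have finite variance and are independent of the chain. We take $\theta_k=(r_k,w(k))$ stationary and indexed by all integers, so it is ergodic. Every mode has positive stationary probability $\pi_i$, and hence almost sure statements hold for each initial mode.

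Two properties of $\theta_k$ will be used. First, by irreducibility, the waiting time for a translate of an event of positive probability involving finitely many $\theta_k$ has an exponential tail. Second, conditioning on $r_m$ gives
\begin{equation}\label{mix}
\PP(\mathcal A\cap\mathcal B)\le\kappa\,\PP(\mathcal A)\PP(\mathcal B),\qquad
\mathcal A\in\sigma(\theta_j:j<m),\quad \mathcal B\in\sigma(\theta_j:j\ge m),
\end{equation}
where $\kappa=1/\min_i\pi_i$.

A solution is a sequence satisfying (\ref{sys}) for a given realization of $\theta$. It is homogeneous if $f=0$. As in the deterministic theory of higher index, causality is not required.

{\bf Definition 1:} System (\ref{sys}) is {\em regular} if, a.s., a solution exists for every $f$, and solutions are determined by $f$ and $Ex(0)$.

{\bf Definition 2:} System (\ref{sys}) is {\em exponentially regular} if it is regular and, a.s., $\chi(x)<\infty$ for every solution with bounded $f$. It is {\em almost surely admissible} if, in addition, a.s.\ $\chi(x)<0$ for every homogeneous solution.

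The following facts about ordinary products are known.

{\bf Lemma 1:} Let $X_k$ be a stationary ergodic sequence of $d\times d$ matrices with $\EE\log^+\|X_0\|<\infty$.

(i) \cite{fk} The limit $\gamma(X)=\lim_m m^{-1}\log\|X(0,m)\|\in[-\infty,\infty)$ exists a.s. It equals $\inf_m m^{-1}\EE\log\|X(0,m)\|$, for any submultiplicative norm.

(ii) \cite{ose,rue} There are $\lambda_1\ge\dots\ge\lambda_d\ge-\infty$ with $\lambda_1+\dots+\lambda_j=\gamma(\wedge^jX)$ and the following property. A.s., $m^{-1}\log\|X(0,m)v\|$ has a limit for every $v$, and for each $\lambda\in[-\infty,\infty)$ the vectors with limit at most $\lambda$ form a subspace of dimension $\#\{j:\lambda_j\le\lambda\}$.

(iii) (Cf.\ \cite{fki}.) If $X_k$ is block triangular for a fixed partition, then $\gamma(X)$ is the largest exponent of its diagonal blocks.

{\bf Proof of (iii):} One inequality is obvious. For the other, conjugate by a constant diagonal matrix that multiplies the off-diagonal blocks by positive powers of $\varepsilon$. This preserves $\gamma(X)$. Apply (i) with the Frobenius norm and let $\varepsilon\downarrow0$ for fixed $m$. By monotone convergence, $m\gamma(X)$ is at most the expected logarithm of the norm of the block diagonal part of $X(0,m)$. Divide by $m$ and take the infimum. \hfill$\square$

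Let $G$ be a square matrix, partitioned with upper left block $G_{11}$ of order $p$. For $0\le j\le p$, its {\em bordered compound} $\CC_j(G)$ is indexed by the $j$-element subsets of $\{1,\dots,p\}$. Its $(\alpha,\beta)$ entry is the minor formed from the rows $\alpha$ and the columns $\beta$, together with all rows and columns after the $p$th. If $G_{22}$ is nonsingular, Schur's formula gives
\begin{equation}\label{schur}
\CC_j(G)=\det G_{22}\cdot\wedge^j(G_{11}-G_{12}G_{22}^{-1}G_{21}).
\end{equation}
By continuity, for all $G$,
\begin{equation}\label{rule}
\CC_j\big(\diag(X,X')\,G\diag(Y,Y')\big)=\det X'\det Y'\,(\wedge^jX)\,\CC_j(G)\,(\wedge^jY).
\end{equation}
Also, adding multiples of the bordering rows or columns to the first $p$ does not change $\CC_j(G)$. Set
\[
\Pi_j(k,m)=\CC_j(A_{m-1})\cdots\CC_j(A_k),\qquad
\gamma_j=\lim_{m\to\infty}\frac1m\log\|\Pi_j(0,m)\|,\qquad \gamma_{p+1}=-\infty .
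\]
We say that the order $j$ {\em survives} if a.s.\ $\Pi_j(0,m)\ne0$ for all $m$.

A {\em path} on $[k,m]$ is a tuple $(x(k),\dots,x(m-1),y(m))$ satisfying the homogeneous equations at times $k,\dots,m-1$. Let $D(k,m)$ be the space of initial values $y(k)$ of paths, and let $\delta(k,m)$ be the dimension of the space of paths with $y(k)=0$. Following Luenberger \cite{lue}, call the interval {\em solvable} if its equations are linearly independent, that is, if its paths form a space of dimension $p$. Call it {\em conditionable} if only the zero path has $y(k)=y(m)=0$.

The next lemma is a coordinate form of the action of linear relations on exterior algebras \cite{ner}.

{\bf Lemma 2:} If $[k,m]$ is solvable and conditionable, then $\delta(k,m)$ is the least $j$ with $\Pi_j(k,m)\ne0$. For this $j$, every row of $\Pi_j(k,m)$ is a multiple of the exterior product of a basis of $D(k,m)^\perp$. If either property fails, then $\Pi_j(k,m)=0$ for all $j$.

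{\bf Proof:} The recursion $(y(i+1),e(i))=A_i(y(i),z(i))$ defines a square matrix
\[
G:\ (y(k),z(k),\dots,z(m-1))\mapsto(y(m),e(k),\dots,e(m-1)).
\]
The block $G_{22}$ is block triangular, with the lower right blocks of the $A_i$ on its diagonal. When these are nonsingular, the Schur complement of $G$ is the product of the Schur complements of the $A_i$. Then (\ref{schur}) gives $\CC_j(G)=\Pi_j(k,m)$, and by continuity this identity always holds.

Solvability means that $[G_{21},G_{22}]$ has full row rank. Conditionability means that $[G_{12}^T,G_{22}^T]$ has full row rank. Moreover, $\delta=\delta(k,m)$ is the nullity of $G_{22}$. Operations with the bordering rows and columns reduce $G$ to
\[
\diag\left(\begin{bmatrix}G'&B\\H&0_\delta\end{bmatrix},I\right),\qquad \ker H=D(k,m),
\]
and multiply all $\CC_j(G)$ by a nonzero constant. The two rank conditions now say that $H$ and $B$ have rank $\delta$. If one fails, every bordered minor vanishes. Otherwise the bordered minors vanish for $j<\delta$, and $\CC_\delta=\pm(\wedge^\delta B)(\wedge^\delta H)\ne0$. \hfill$\square$

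{\bf Proposition 1:} System (\ref{sys}) is regular if and only if some order survives. If it is not regular, it a.s.\ has infinitely many nonzero homogeneous solutions with disjoint finite supports.

If it is regular, let $c$ be the least surviving order and put $d=p-c$. Then $\PP\{\delta(0,l)=c\}>0$ for some $l\ge1$. A.s., $\delta$ is at most $c$ and is nondecreasing under inclusion of intervals. The space $D_k$ of values $y(k)$ of homogeneous solutions on $[k,\infty)$ a.s.\ has dimension $d$, and it equals $D(k,m)$ whenever $\delta(k,m)=c$.

{\bf Proof:} Suppose some interval fails to be conditionable with positive probability. By Lemma 2 no order survives. By ergodicity, a.s.\ infinitely many disjoint translates fail. Extending the corresponding paths by zero gives the stated solutions, so the system is not regular.

Suppose instead that a.s.\ all intervals are conditionable. Then a.s.\ all are solvable. Otherwise a long interval would contain $p+1$ disjoint unsolvable intervals. Its paths would form a space of dimension at least $2p+1$, and some nonzero path would have both end values of $y$ equal to zero.

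It follows that $\dim D(k,m)=p-\delta(k,m)$. Thus $\delta$ is nondecreasing in $m$, because $D(k,m+1)\subset D(k,m)$. It is nondecreasing as $k$ decreases, by extension by zero. Let $c$ be the largest value that $\delta$ takes with positive probability. By ergodicity, a.s.\ $\delta(k,m)=c$ for each $k$ and all large $m$. Lemma 2 shows that $c$ is the least surviving order.

For large $m$ we have $\delta(k,m)=\delta(k+1,m)$. Hence every path on $[k,m]$ with $y(k)=0$ is an extension by zero, so it has $x(k)=0$ and $y(k+1)=0$. Induction gives uniqueness.

Finally, a system of linear equations, each involving finitely many unknowns, is solvable whenever all its finite subsystems are. This gives existence for every $f$, as well as $D_k=\bigcap_mD(k,m)$. \hfill$\square$

In the rest of this section the system is regular. Define
\[
t_k=\min\{m>k:\delta(k+1,m)=c\}.
\]
The look-ahead $t_k-k$ has an exponential tail, but it need not be bounded. Choose an orthogonal matrix $O_k$, as a fixed measurable function of $D_k$, whose first $d$ columns span $D_k$. Put
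\[
U_k=\diag(O_k,I_q),\qquad E'=\diag(I_c,0_q),\qquad
U_{k+1}^TA_kU_k=\begin{bmatrix}B_k&Q_k\\R_k&S_k\end{bmatrix},
\]
where $B_k$ has order $d$. These blocks are stationary functions of $\theta_k,\theta_{k+1},\dots$. The event $\{t_k\le m\}$ is determined by $\theta_k,\dots,\theta_{m-1}$, and on this event so are the blocks.

{\bf Lemma 3:} A.s., $S_k$ is nonsingular and $K_k=S_k^{-1}R_k$ satisfies $E'K_k=0$. Put $J_k=B_k-Q_kK_k$ and $L_k=S_k^{-1}E'$. The substitution
\begin{equation}\label{subs}
x(k)=U_k\begin{bmatrix}\xi(k)\\ \zeta(k)-K_k\xi(k)\end{bmatrix},\qquad
f(k)=U_{k+1}\begin{bmatrix}g(k)\\h(k)\end{bmatrix}
\end{equation}
makes (\ref{sys}) equivalent to
\begin{align}
\xi(k+1)&=J_k\xi(k)+Q_k\zeta(k)+g(k),\label{slow}\\
\zeta(k)&=-\sum_{m\ge k}L_k\cdots L_{m-1}S_m^{-1}h(m).\label{fast}
\end{align}
Here $L_k\cdots L_{m-1}=0$ for $m\ge t_k$.

{\bf Proof:} Suppose $R_kv+S_ku=0$, and let $x=U_k(v,u)$. Then $A_kx\in D_{k+1}\times\{0\}$, so $x$ starts a homogeneous solution at time $k$. Its $y$-part therefore lies in $D_k$, which means $E'u=0$. If also $v=0$, then $Ex=0$, and uniqueness gives $u=0$. This proves the first two claims.

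Substitution now gives (\ref{slow}) and
\[
\zeta(k)=L_k\zeta(k+1)-S_k^{-1}h(k).
\]
Take $f=0$ and $m\ge t_k$. Solve this equation backward from an arbitrary $\zeta(m)$, and solve (\ref{slow}) forward from $\xi(k)=0$. The result is a path with $y(k+1)\in D(k+1,m)=D_{k+1}$. Thus $E'\zeta(k+1)=0$ and $\zeta(k)=0$. This proves the last claim, and iteration gives (\ref{fast}). \hfill$\square$

The matrices $J_k$ involve the future and the inverses $S_k^{-1}$. The next lemma relates them to the products $\Pi_j$, which involve neither.

{\bf Lemma 4:} For $0\le j\le d$,
\begin{equation}\label{key}
\gamma_{c+j}=\gamma(\det S\cdot\wedge^jJ).\qquad\text{In particular,}\quad \gamma_c=\EE\log|\det S_0| .
\end{equation}
Moreover, if $k\le m\le m'$ and $\delta(m,m')=c$, then
\begin{equation}\label{ratio}
\prod_{i=k}^{m-1}|\det S_i|=\frac{\|\Pi_c(k,m')\|}{\|\Pi_c(m,m')\|}\le\|\Pi_c(k,m)\| .
\end{equation}

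{\bf Proof:} Since $E'K_k=0$, the matrix
\[
\tilde A_k=\begin{bmatrix}J_k&Q_k\\0&S_k\end{bmatrix}
\]
arises from $U_{k+1}^TA_kU_k$ by adding multiples of the last $q$ columns to the first $d$. Hence
\[
\CC_l(\tilde A_k)=(\wedge^lO_{k+1})^T\CC_l(A_k)(\wedge^lO_k).
\]
This sequence satisfies the hypothesis of Lemma 1 and has exponent $\gamma_l$.

Group the index sets by the number $j$ of their elements in $\{1,\dots,d\}$. A minor of $\tilde A_k$ vanishes if it uses more of the first $d$ columns than of the first $d$ rows. So $\CC_l(\tilde A_k)$ is block triangular, with diagonal blocks
\[
\wedge^jJ_k\otimes\CC_{l-j}(S_k),\qquad 0\le l-j\le c,
\]
where $S_k$ is bordered by its last $q$ rows and columns.

For $i<c$, the matrix $\CC_i(S_k)$ is itself a diagonal block of $\CC_i(\tilde A_k)$. Its products therefore vanish eventually, by Lemma 2. The only other diagonal block has $l-j=c$, and $\CC_c(S_k)=\det S_k$. Lemma 1-(iii) gives (\ref{key}).

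Let $\phi_k$ be the exterior product of the last $c$ columns of $O_k$, a unit vector. The row with $j=0$ of $\CC_c(\tilde A_k)$ gives
\[
\phi_{k+1}^T\CC_c(A_k)=\det S_k\cdot\phi_k^T .
\]
By Lemma 2, $\Pi_c(m,m')=b\phi_m^T$ for some $b\ne0$. Thus $\Pi_c(k,m')=b\phi_k^T\prod_{i=k}^{m-1}\det S_i$, which proves (\ref{ratio}). \hfill$\square$

\section{Almost sure stability of discrete-time systems}

This section proves the multiplicative ergodic theorem, shows that its hypothesis is equivalent to exponential regularity, and gives cases in which regularity alone suffices.

{\bf Theorem 1:} Suppose some order survives, and the least surviving order $c$ has $\gamma_c>-\infty$. Put $d=p-c$ and
\begin{equation}\label{spec}
\lambda_j=\gamma_{c+j}-\gamma_{c+j-1},\qquad j=1,\dots,d,
\end{equation}
with $\lambda_j=-\infty$ if $\gamma_{c+j}=-\infty$, and $\lambda_1=-\infty$ if $d=0$. Then $\lambda_1\ge\dots\ge\lambda_d$, and the following hold a.s.

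(i) The homogeneous solutions form a space of dimension $d$. Each has a limit $\lim_k k^{-1}\log\|x(k)\|$. For every $\lambda\in[-\infty,\infty)$, those with limit at most $\lambda$ form a subspace of dimension $\#\{j\le d:\lambda_j\le\lambda\}$.

(ii) Every solution, for every $f$, satisfies $\chi(x)\le\max\{\lambda_1,\chi(f)\}$.

{\bf Proof:} (i) Set $a_k=\log(2+\|A_k\|+\|S_k^{-1}\|)$. The singular values of $S_k$ are at most $\|A_k\|$, so
\begin{equation}\label{ak}
e^{a_k}\le\frac{3(1+\|A_k\|)^{n+1}}{|\det S_k|},\qquad
\|J_k\|\le e^{3a_k},\qquad 1+\|K_k\|\le e^{3a_k}.
\end{equation}
By (\ref{key}), $\log|\det S_0|$ is integrable, and hence so is $a_0$. Birkhoff's theorem gives $\sum_{i=0}^{k-1}a_i=k\EE a_0+o(k)$. Therefore, for every constant $\Gamma$,
\begin{equation}\label{short}
\sum_{|i-k|\le\Gamma\log k}a_i=o(k).
\end{equation}

Lemma 1-(ii) applies to $J_k$. By (\ref{key}), $\gamma(\wedge^jJ)=\gamma_{c+j}-\gamma_c$, so the exponents of $J_k$ are the numbers (\ref{spec}). A homogeneous solution has $\zeta=0$ and $\xi(k)=J(0,k)\xi(0)$. It also satisfies
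\[
\|\xi(k)\|\le\|x(k)\|\le e^{3a_k}\|\xi(k)\| .
\]
Since $a_k=o(k)$, (i) follows.

(ii) Fix a rational $\beta>\lambda_1$. We first show that
\begin{equation}\label{unif}
\|J(j,k)\|\le e^{\beta(k-j)+o(k)}\qquad\text{uniformly in }0\le j\le k .
\end{equation}
By Lemma 1-(i), there are $l$ and $\Gamma$ such that $b_i=\max\{\log\|J(i,i+l)\|,-\Gamma\}$ has mean less than $l\beta$. Cut the product into pieces of length $l$, using each of the $l$ possible offsets, and average the resulting bounds. This gives
\[
\log\|J(j,k)\|\le\frac1l\sum_{i=j}^{k-l}b_i+6l\max_{0\le i\le k}a_i .
\]
Birkhoff's theorem for $b_i$ now yields (\ref{unif}).

Suppose also that $\beta>\chi(f)$. By the Borel--Cantelli lemma, $t_k-k=O(\log k)$. Thus (\ref{fast}) and (\ref{short}) give $\|\zeta(k)\|\le e^{\beta k+o(k)}$. Variation of constants in (\ref{slow}), together with (\ref{unif}), gives the same bound for $\xi(k)$, and hence for $x(k)$. Letting $\beta$ decrease proves (ii). \hfill$\square$

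The next theorem shows that the integrability used above is forced by the growth of the solutions.

{\bf Theorem 2:} The following statements are equivalent.

(i) System (\ref{sys}) is exponentially regular.

(ii) Some order survives, and the least surviving order $c$ has $\gamma_c>-\infty$.

(iii) There are stationary sequences of nonsingular matrices $M_k$, $T_k$ such that a.s., with fixed block sizes,
\begin{equation}\label{wei}
M_kET_{k+1}=\diag(I,\hat L_k),\qquad M_kA_kT_k=\diag(\hat J_k,I),
\end{equation}
the product $\hat L_k\cdots\hat L_m$ vanishes for each $k$ and all large $m$, and $\log^+\|M_k^{\pm1}\|$ and $\log^+\|T_k^{\pm1}\|$ are $o(k)$ as $k\to\infty$.

{\bf Proof:} (ii)$\Rightarrow$(i). This follows from Proposition 1 and Theorem 1-(ii).

(ii)$\Rightarrow$(iii). Define
\[
W_{k+1}=\sum_{j\le k}J(j+1,k+1)\,Q_jL_j\cdots L_{k-1}S_k^{-1}.
\]
The $j$th term vanishes unless $t_j>k$. By the exponential tail and the Borel--Cantelli lemma, the sum is a.s.\ finite, and for large $k$ it involves only $j\ge k-O(\log k)$. Hence $\log^+\|W_k\|=o(k)$ by (\ref{short}). Also $W_{k+1}S_k=J_kW_kE'+Q_k$. Direct multiplication shows that
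\[
M_k=\begin{bmatrix}I&-W_{k+1}\\0&S_k^{-1}\end{bmatrix}U_{k+1}^T,\qquad
T_k=U_k\begin{bmatrix}I&0\\-K_k&I\end{bmatrix}\begin{bmatrix}I&W_kE'\\0&I\end{bmatrix}
\]
satisfy (iii), with $\hat J_k=J_k$ and $\hat L_k=L_k$.

For the converses, we show that each of (i) and (iii) implies regularity and
\begin{equation}\label{lin}
Y_k:=\log^+\|S_k^{-1}\|=O(k)\quad\text{a.s.},
\end{equation}
and then that (\ref{lin}) implies (ii).

(i)$\Rightarrow$(\ref{lin}). Fix a realization. By Lemma 3, each $x(k)$ is a continuous linear function of $(\xi(0),f)\in R^d\times\ell^\infty$. The sets
\[
\{(\xi(0),f):\|x(k)\|\le e^{\beta(k+1)}\text{ for all }k\},\qquad\beta=1,2,\dots,
\]
are closed, convex and symmetric, and they cover this Banach space. By Baire's theorem one of them contains a ball about zero. After increasing $\beta$, it contains the unit ball.

Take $\xi(0)=0$ and $k\ge1$. If the only forcing is a unit vector $g(k-1)$, then $\zeta=0$ and $\xi(k)=g(k-1)$. So (\ref{subs}) gives $\|K_k\|\le e^{\beta(k+1)}$. If the only forcing is a unit vector $h(k)$, then
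\[
\|S_k^{-1}h(k)\|=\|\zeta(k)\|\le(1+\|K_k\|)\|x(k)\|\le2e^{2\beta(k+1)} .
\]

(iii)$\Rightarrow$(\ref{lin}). By (\ref{wei}), a vector $v$ starts a homogeneous solution at time $k$ exactly when the second block of $T_k^{-1}v$ is zero. Let $\mathcal V_k$ be the space of such vectors. On $\mathcal V_k$ we have $v=T_kM_{k-1}Ev$. This gives uniqueness, and hence regularity by Proposition 1. Moreover, $E\mathcal V_k=D_k\times\{0\}$.

Let $x=U_k(0,\zeta)$ with $\|\zeta\|=1$. Then
\[
A_kx=U_{k+1}(Q_k\zeta,0)+U_{k+1}(0,S_k\zeta),
\]
and the first term lies in $E\mathcal V_{k+1}$. Multiplying by $M_k$ shows that the second block of $T_k^{-1}x$ has norm at most $\|M_k\|\|S_k\zeta\|$. Thus $x=v+u$, where $v\in\mathcal V_k$ and $\|u\|\le\|T_k\|\|M_k\|\|S_k\zeta\|$. Since $Ex$ is orthogonal to $Ev$, we have $\|Ev\|\le\|u\|$. Consequently
\[
1\le\big(1+\|T_k\|\|M_{k-1}\|\big)\|T_k\|\|M_k\|\,\|S_k\zeta\|,
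\]
which gives (\ref{lin}).

(\ref{lin})$\Rightarrow$(ii). Suppose $\EE Y_0=\infty$. Fix $\beta>0$ and let $\mathcal A_k=\{Y_k>\beta k\}$. By stationarity, $\sigma_l=\sum_{k=1}^l\PP(\mathcal A_k)\to\infty$.

Let $k<m$. The events $\mathcal A_k\cap\{t_k\le m\}$ and $\{t_k>m\}$ depend only on $\theta_j$ with $j<m$. The event $\mathcal A_m$ depends only on $\theta_j$ with $j\ge m$. By (\ref{mix}),
\[
\PP(\mathcal A_k\cap\mathcal A_m)\le\kappa\big(\PP(\mathcal A_k)+\PP\{t_0>m-k\}\big)\PP(\mathcal A_m).
\]
Summation gives
\[
\sum_{k,m=1}^l\PP(\mathcal A_k\cap\mathcal A_m)\le\kappa\sigma_l^2+(1+2\kappa\EE t_0)\sigma_l .
\]
The Kochen--Stone lemma \cite{ks} states that, when $\sigma_l\to\infty$, the probability that infinitely many $\mathcal A_k$ occur is at least the upper limit of $\sigma_l^2$ divided by this double sum. That probability is therefore at least $1/\kappa$, for every $\beta$. Hence $\limsup Y_k/k=\infty$ with probability at least $1/\kappa$, contrary to (\ref{lin}).

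So $\EE Y_0<\infty$, and (\ref{key}) gives $\gamma_c\ge-n\EE Y_0>-\infty$. \hfill$\square$

Theorems 1 and 2 give the following criterion.

{\bf Corollary 1:} System (\ref{sys}) is almost surely admissible if and only if some order survives and the least such order satisfies $\gamma_{c+1}<\gamma_c$.

{\bf Remark 1:} For constant coefficients,
\[
\det(sE-A)=\sum_{j=0}^p(-1)^{j+q}\operatorname{tr}\CC_j(A)\,s^{p-j}.
\]
Thus $e^{\gamma_c}$ plays the part of the leading coefficient, $d$ that of the degree, and (\ref{spec}) that of the logarithmic moduli of the roots. Under the hypotheses of \cite[Theorem 5]{zz}, one has $c=0$ and $t_k=k+1$, and $J_k$ is the usual reduced matrix. In contrast to the mode-by-mode transformations of \cite[Lemma 6]{zz}, those in (\ref{wei}) may depend on the realization over a random window.

For a regular system, it remains to ask whether the nonzero products $\Pi_c(0,m)$ can decay faster than exponentially.

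{\bf Assumption 1:} One of the following holds.

(a) The entries of $A(i)$ and $C(i)$ are algebraic numbers, and $w(0)$ has a bounded density or takes finitely many values, all algebraic.

(b) $N=1$, and $w(0)$ has a bounded density.

{\bf Theorem 3:} Under Assumption 1, every regular system is exponentially regular. More precisely, there are $\varepsilon>0$ and $\Gamma<\infty$ such that
\begin{equation}\label{neg}
\EE\|\Pi_c(0,m)\|^{-\varepsilon}\le\Gamma^m,\qquad m\ge1 .
\end{equation}

{\bf Proof:} By Jensen's inequality, (\ref{neg}) gives $\gamma_c\ge-\varepsilon^{-1}\log\Gamma$. It therefore suffices to prove (\ref{neg}). We use two estimates.

First, suppose $w(0)$ has a bounded density. There is $b\ge1$ with $\EE|w(0)-s|^{-1/2}\le b$ for all complex $s$. Let $F$ be a nonzero polynomial in $m$ variables, of degree at most $n$ in each, with lexicographically leading coefficient $a$. Then
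\begin{equation}\label{poly}
\EE|F(w(0),\dots,w(m-1))|^{-1/(2n)}\le b^m|a|^{-1/(2n)} .
\end{equation}
For $m=1$, factor $F$ into linear factors and apply H\"older's inequality. The general case follows by integrating one variable at a time.

Second, fix a finite set of matrices with algebraic entries. Every nonzero entry $a$ of a product of $m$ of them satisfies
\begin{equation}\label{liou}
|a|\ge\Gamma_1^{-m}
\end{equation}
for a constant $\Gamma_1$. Indeed, the entries lie in one number field and have a common integer denominator $\Delta$. The number $\Delta^ma$ is a nonzero algebraic integer, so the product of its conjugates has modulus at least one. Each conjugate is at most exponential in $m$, which gives (\ref{liou}).

In case (a) with finite-valued noise, (\ref{liou}) gives (\ref{neg}) directly. In case (a) with a density, condition on $r_0,\dots,r_{m-1}$. Since $c$ survives, some entry of $\Pi_c(0,m)$ is a nonzero polynomial in the noise, of degree at most $n$ in each variable. Each of its coefficients is an entry of a product of $m$ coefficient matrices of the polynomials $\CC_c(A(i)+wC(i))$. Now (\ref{poly}) and (\ref{liou}) give (\ref{neg}).

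In case (b), each $\delta(0,l)$ is a.s.\ constant, because a polynomial matrix a.s.\ has its generic rank. So $\delta(0,l)=c$ a.s.\ for some $l$, and (\ref{ratio}) gives
\[
|\det S_k|=\|\Pi_c(k,k+l+1)\|\big/\|\Pi_c(k+1,k+l+1)\| .
\]
This variable depends only on $w(k),\dots,w(k+l)$. By (\ref{poly}) and the Cauchy--Schwarz inequality, it has a finite negative moment. By (\ref{ratio}), $\|\Pi_c(0,m)\|\ge\prod_{k=0}^{m-1}|\det S_k|$. Split this product into the $l+1$ residue classes of $k$. The factors within each class are independent, so H\"older's inequality gives (\ref{neg}). \hfill$\square$

{\bf Remark 2:} Theorem 3 covers all regular systems with rational data and Gaussian noise, whatever their index and transition probabilities. Inequality (\ref{liou}) is Liouville's argument. Integrality is used in a similar way to bound determinants from below in \cite{luck}. Example 2 shows that the arithmetic hypothesis in (a) cannot be dropped.

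\section{Moment stability of discrete-time systems}

For a regular system, let $\Psi(k):D_0\to R^n$ be the map that sends $y(0)$ to $x(k)$ along homogeneous solutions. By (\ref{subs}),
\begin{equation}\label{psi}
\|J(0,k)\|\le\|\Psi(k)\|\le(1+\|K_k\|)\|J(0,k)\| .
\end{equation}
We assume $d\ge1$, since otherwise the only homogeneous solution is zero.

{\bf Theorem 4:} Let (\ref{sys}) be regular and satisfy Assumption 1. Then $\gamma_{c+1}<\gamma_c$ if and only if $\EE\|\Psi(k)\|^s$ decays exponentially for some $s>0$.

{\bf Proof:} If such a moment decays, then Lemma 1-(i), Jensen's inequality and (\ref{psi}) give $\lambda_1<0$.

Conversely, let $\lambda_1<0$. It suffices to prove that $\EE\sum_k\|\Psi(k)\|^s<\infty$ for small $s$. Indeed, this result can then be applied to the coefficients $\rho A_k$, for a rational $\rho>1$ close to one, which replaces $\Psi(k)$ by $\rho^k\Psi(k)$.

Choose $l\ge1$ and a mode $i$ with $\PP\{\delta(0,l)=c,\ r_{l-1}=i\}>0$. Put $\tau_0=0$ and
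\[
\tau_{j+1}=\min\{m\ge\tau_j+l:\ \delta(m-l,m)=c,\ r_{m-1}=i\}.
\]
By the strong Markov property, the segments $\Theta_j=(\theta_k)_{\tau_j\le k<\tau_{j+1}}$ are independent, and they are identically distributed for $j\ge1$. Their lengths have exponential tails. With $a_k$ as in the proof of Theorem 1, set
\[
G_j=J(\tau_j,\tau_{j+1}),\qquad Z_j=\exp\Big(3\sum_{\tau_j\le k<\tau_{j+1}}a_k\Big).
\]
Both are functions of $(\Theta_j,\Theta_{j+1})$, and $\|G_j\|\le Z_j$.

We claim that the $Z_j$ have a finite moment of some positive order. By (\ref{ratio}) and (\ref{ak}), $Z_0^{1/3}\le V_{\tau_2}$, where
\[
V_m=\|\Pi_c(0,m)\|^{-1}\prod_{k=0}^{m-1}3(1+\|A_k\|)^{n+1}.
\]
Here we used $\|\CC_c(A_k)\|\le(1+\|A_k\|)^n$. By (\ref{neg}) and the Cauchy--Schwarz inequality, $\EE V_m^{\varepsilon'}\le\Gamma_2^m$ for some $\varepsilon'>0$ and $\Gamma_2$. For small $s$ it follows that
\[
\EE V_{\tau_2}^s\le\sum_m\PP\{\tau_2=m\}^{1/2}\,\Gamma_2^{sm/\varepsilon'}<\infty .
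\]
For $j\ge1$, $Z_j$ has the law of $Z_0$ conditioned on $r_{-1}=i$. The claim follows.

The stationary ergodic sequence $(G_j)_{j\ge1}$ has top exponent $\lambda_1\EE(\tau_2-\tau_1)<0$. Choose $\nu$ such that the variables $H_t=\|G_{t\nu}\cdots G_{(t-1)\nu+1}\|$ satisfy $\EE\log H_1<0$. Since $(H_1^s-1)/s$ decreases to $\log H_1$ as $s\downarrow0$, we have $\EE H_1^{3s}<1$ for small $s$. The $H_t$ with even $t$ are independent, and so are those with odd $t$.

Since $Z_j\ge8^{\tau_{j+1}-\tau_j}$, (\ref{ak}) and (\ref{psi}) give a constant $\Gamma_s$ with
\[
\sum_{\tau_j\le k<\tau_{j+1}}\|\Psi(k)\|^s\le\Gamma_sZ_j^{2s}\|G_{j-1}\cdots G_0\|^s .
\]
For $j\ge1$, put $t=\lfloor(j-1)/\nu\rfloor$. The last norm is at most $H_1\cdots H_t$ times at most $\nu$ of the variables $Z_0,\dots,Z_{j-1}$. Apply H\"older's inequality to three groups of factors: the $Z$'s, the even $H$'s and the odd $H$'s. For small $s$, the expectation is at most a constant times $(\EE H_1^{3s})^{t/3}$. This is summable in $j$. \hfill$\square$

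We turn to second moments.

{\bf Definition 3:} A regular system is {\em mean square stable} if $\sum_k\EE\|\Psi(k)\|^2<\infty$.

Suppose $w(0)$ takes finitely many values. Choose a word $u$ of length $l\ge1$ and positive probability such that $\delta(0,l)=c$ when $(\theta_0,\dots,\theta_{l-1})=u$. Let $\EE_u$ denote expectation conditional on this event. Let $\tau$ be the first $k\ge1$ with $(\theta_k,\dots,\theta_{k+l-1})=u$, and put
\[
G=J(0,\tau),\qquad \Sigma=\|G\|^2+\sum_{k=0}^{\tau-1}\|\Psi(k)\|^2 .
\]
Both are obtained by solving a finite linear system for each finite word.

{\bf Theorem 5:} A regular system with finite-valued noise is mean square stable if and only if $\EE\Sigma<\infty$ and there is a $d\times d$ matrix $P>0$ such that
\begin{equation}\label{lmi}
\EE_u(G^TPG)-P<0 .
\end{equation}

{\bf Proof:} The windows $(\theta_k,\dots,\theta_{k+l-1})$ form a finite irreducible Markov chain. Put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be its positive visiting times of $u$. Let $(G_j,\Sigma_j)$ be the pair $(G,\Sigma)$ for the system restarted at $\tau_j$.

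For $k\le\tau_{j+1}$ we have $D_k=D(k,\tau_{j+1}+l)$. So $(G_j,\Sigma_j)$ is a function of the windows from $\tau_j$ to $\tau_{j+1}$. These pairs are therefore independent. For $j\ge1$ they have the law of $(G,\Sigma)$ under $\EE_u$.

Assume the two conditions. Then $\EE_u\Sigma<\infty$, and (\ref{lmi}) makes $\EE\|G_j\cdots G_1\|^2$ decay geometrically. Stability follows by taking expectations in
\[
\sum_k\|\Psi(k)\|^2\le\Sigma_0+\sum_{j\ge1}\Sigma_j\|G_{j-1}\cdots G_1\|^2\,\Sigma_0 .
\]

Conversely, assume stability. By (\ref{psi}), $\EE\Sigma<\infty$, and the matrix
\[
P=I+\sum_{j\ge0}\EE_u\big((G_j\cdots G_0)^T(G_j\cdots G_0)\big)
\]
is finite. Under $\EE_u$ all the $G_j$ are i.i.d. Hence $P=I+\EE_u(G^TPG)$, which gives (\ref{lmi}). \hfill$\square$

\section{Illustrative examples}

{\bf Example 1:} Let $N=1$, let $w(k)$ be standard Gaussian, and take
\[
E=\diag(1,1,0),\qquad
A_k=\begin{bmatrix}a&0&b\\0&0&1\\-w(k)&1&0\end{bmatrix},\qquad ab\ne0 .
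\]
The noise enters the constraint, so the rank assumption of \cite{zz} fails. We have
\[
\CC_0(A_k)=0,\qquad \CC_1(A_k)=\begin{bmatrix}b\\1\end{bmatrix}\begin{bmatrix}w(k)&-1\end{bmatrix},\qquad \CC_2(A_k)=-a .
\]
Hence $c=d=1$, and Theorem 1 gives
\[
\lambda_1=\log|a|-\EE\log|1-bw(0)| .
\]
This agrees with direct elimination, which gives $y_1(k+1)=ay_1(k)/(1-bw(k+1))$. The noise-free pencil has the eigenvalue $a$. For every $a$, however, the noisy system is almost surely admissible once $|b|$ is large, and its small moments then decay. On the other hand $\EE\|\Psi(1)\|=\infty$, so no mean square test can detect this stability.

{\bf Example 2:} Let the modes be i.i.d.\ and uniform on $\{1,2\}$. Take $C=0$, $E=\diag(1,1,0)$, $0<\rho\le1$ and
\[
A(1)=\rho\begin{bmatrix}\cos\alpha&-\sin\alpha&0\\ \sin\alpha&\cos\alpha&0\\0&0&1\end{bmatrix},\qquad
A(2)=\rho\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix}.
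\]
Both pencils are regular, and their finite eigenvalues have modulus $\rho$. Since $\CC_2(A(i))=\pm\rho^3$, the system is regular for every $\alpha$.

Write $\mathcal R$ for the plane rotation by $\alpha$. Then
\[
\CC_0(A(2))=0,\qquad\CC_1(A(1))=\rho^2\mathcal R,\qquad\CC_1(A(2))=-\rho^2\diag(1,0).
\]
Random products of a rotation and a projection are a known source of irregular exponents; see \cite{ddgk}. Exclude the countably many $\alpha$ for which some $\cos m\alpha$ vanishes. Then $c=d=1$. A run of exactly $m$ ones between two twos has frequency $2^{-m-2}$, so
\[
\gamma_2=3\log\rho,\qquad \gamma_1=2\log\rho-\Phi(\alpha),\qquad
\Phi(\alpha)=-\sum_{m\ge0}2^{-m-2}\log|\cos m\alpha| .
\]

The function $\Phi$ is integrable, and hence finite almost everywhere. Where it is finite, $\lambda_1=\log\rho+\Phi(\alpha)$. But $\Phi$ is also lower semicontinuous and infinite on a dense set, so it is infinite on a residual set. Since $|J_k\det S_k|=\rho^3$, (\ref{key}) shows that for these $\alpha$ {\em every nonzero homogeneous solution grows faster than exponentially}, however small $\rho$ is.

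Now apply Theorem 5 with $u$ equal to the mode $2$. If this mode is followed by exactly $m$ ones, then $|G|=\rho^{m+1}/|\cos m\alpha|$ and $\Sigma\le(m+2)/\cos^2m\alpha$. If $r_0=1$, then $\Sigma\le\tau+1$. For almost every $\alpha$, we have $|\cos m\alpha|\ge m^{-2}$ for all large $m$. Then $\EE\Sigma<\infty$, and mean square stability is equivalent to
\[
\sum_{m\ge0}\frac{(\rho^2/2)^{m+1}}{\cos^2m\alpha}<1 .
\]

Thus, for small fixed $\rho$, the mean square stable angles form a set of positive measure with empty interior. The same is true of the almost surely admissible angles. Neither set is a semialgebraic subset of the circle. By the Tarski--Seidenberg theorem, neither property of pathwise solutions can be characterized by a finite family of LMIs whose coefficients depend semialgebraically on the data, even for $n=3$ and $N=2$.

{\bf Example 3:} Keep the chain of Example 2, and fix $\alpha$ with $\Phi(\alpha)=\infty$ and all $\cos m\alpha\ne0$. Take $x=(v,\tilde v,z)\in R^2\times R^2\times R$, and write $+$ for the next value:
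\[
\begin{array}{llll}
\text{mode 1:}&v^+=\mathcal Rv,&\tilde v^+=\mathcal R\tilde v,&0=z,\\
\text{mode 2:}&v^+=(z,\tilde v_2),&\tilde v^+=(0,v_2),&0=v_1 .
\end{array}
\]
In mode 2, the next occurrence of that mode forces $z=\tilde v_2\tan m\alpha$, where $m$ is the number of ones in between. Solutions are therefore unique, and the system is regular by Proposition 1.

Consider the solution with $v=(0,1)$ and $\tilde v=0$ at the first occurrence of mode 2. Two occurrences later, after runs of lengths $m$ and $m'$, its state has been multiplied by $\cos m\alpha/\cos m'\alpha$. So along every second occurrence, $\log\|x\|$ is a symmetric random walk with nonintegrable steps. The converse of the strong law, symmetry and the zero-one law give, a.s.,
\[
\liminf_{k\to\infty}\frac1k\log\|x(k)\|=-\infty,\qquad
\limsup_{k\to\infty}\frac1k\log\|x(k)\|=+\infty .
\]
Regularity alone therefore does not yield Lyapunov exponents, even infinite ones.

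{\bf Example 4:} This example uses the matrix encoding of words due to Paterson \cite{pat}. Let $(g_i,h_i)$ be finitely many pairs of words over $\{1,2\}$. Write $|g|$ for the length of a word and $[g]$ for its value in base three. Take $p=4$, $q=1$, $C=0$ and i.i.d.\ uniform modes. For each pair introduce a mode
\[
y^+=F_iy=\big(3^{|g_i|}y_1+[g_i]y_3,\ 3^{|h_i|}y_2+[h_i]y_3,\ y_3,\ 0\big),\qquad 0=z .
\]
Add one more mode, $y^+=bz$, $0=a^Ty$, where $b=(0,0,1,1)^T$ and $a=(1,-1,0,1)^T$.

The only nonzero bordered compound of the last mode is $\CC_1=-ba^T$. The other modes have $\CC_1=F_i$. Moreover $a^Tb=1$, and for $m\ge1$,
\[
a^TF_{i_m}\cdots F_{i_1}b=[g_{i_1}\cdots g_{i_m}]-[h_{i_1}\cdots h_{i_m}] .
\]
By Proposition 1, the system is regular exactly when no two such concatenations agree. Deciding this is Post's correspondence problem, which is undecidable \cite{post}. Hence regularity is undecidable for integer data with $n=5$, when the number of modes is part of the input.

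\section{Conclusion}

For pathwise solutions of square discrete-time singular systems with irreducible Markov jumps and i.i.d.\ noise of finite variance, exponential regularity is equivalent to finiteness of the exponent of the first surviving bordered compound. Under this condition a multiplicative ergodic theorem holds for every index, and almost sure admissibility reduces to $\gamma_{c+1}<\gamma_c$. Under Assumption 1 the condition follows from regularity, and the same inequality characterizes decay of small moments. Mean square stability has been characterized for regular systems with finite-valued noise. Continuous-time systems, and mean square criteria for other noise laws, have not been treated.

\end{document}
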